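# Exact Least Squares Inference After Outlier Deletion in Normal Regression, and Its Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized rule for deleting outliers is constructed, starting from least trimmed squares. Suppose that the regressors are fixed and that the retained observations follow the normal regression model. Then the usual t and F statistics have exactly their textbook distributions conditionally on the selection, whatever the deleted values are. Under a spread condition on the uncontaminated regressors, and in large enough samples, the rule withstands with high probability any fixed fraction of arbitrary contamination below one half. It discards about one good observation per outlier. This price is sharp: when a fraction $\varepsilon$ of the responses is shifted by a large amount, an exact rule that removes them all can keep a fraction $1-2\varepsilon$ of the sample, and asymptotically no more.

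## 1 Introduction

The simplest form of robust regression is to find the outliers, remove them, and apply ordinary least squares (OLS) to what is left. Reweighted least squares (Rousseeuw, 1984) is of this kind, and so is the efficient least trimmed squares (ELTS) procedure of Doornik (2011). Doornik recommends such hard rejection because the end product is an ordinary regression with impulse indicators, which can be accompanied by the familiar tests and diagnostics. Rousseeuw and Hubert (2018) also list the standard inferential output among its advantages.

That output, however, is computed as if the sample had been fixed in advance. Doornik stresses that choosing observations is a form of variable selection, and after selection the textbook distributions no longer apply. The literature has responded by taking the deletion rule as given and correcting the inference.

This paper asks the reverse question: can outliers be deleted in such a way that the uncorrected output is right? There are three results.

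1. There is a deletion rule after which OLS inference is exact, at every sample size and for all fixed regressors. Exactness holds conditionally on the retained set, whenever that set follows the normal model (Theorem 1).
2. The same rule is robust, given a spread condition on the uncontaminated regressors and a large enough sample. If $m$ observations are replaced, with $m/n$ bounded below one half, then with high probability it removes every large outlier and deletes at most $2m$ observations plus an explicit remainder (Theorem 2). Under these conditions any other test also keeps its size, up to a factor near one, and this extends to a class of non-normal errors (Corollary 1).
3. The factor two cannot be reduced. In the $y$-contamination experiment of Doornik (2011, §4.2), every exact rule that removes the $m$ outliers must remove about $m$ good observations too. When $m$ is proportional to $n$ and the shift is $o(\sqrt n)$ standard deviations, this is so even if the usual t-interval need only have conditional coverage bounded away from zero (Theorem 3).

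The model has $n$ observations and $k$ fixed regressors, one of them an intercept:
$$y_i=x_i'\beta+\sigma u_i,\qquad i\in\mathcal N=\{1,\dots,n\}. \tag{1}$$
Residuals are written $r_i(v)=y_i-x_i'v$, and $y_S$ and $X_S$ are the data in a subset $S$. OLS on $S$ gives coefficients $\hat\beta_S$, fitted values $\hat y_S$, the residual sum of squares $\mathrm{RSS}_S$, and $\hat\sigma_S^2=\mathrm{RSS}_S/(|S|-k)$. All proofs are in the Appendix.

## 2 Least squares after deletion

A *deletion rule* is a family of measurable functions $w_S(y)\ge0$, $S\subseteq\mathcal N$, that sum to one. The retained set $\hat S$ equals $S$ with probability $w_S(y)$. The rule may depend on the regressors.

Let $\mathcal M_S$ be the model in which (1) holds for $i\in S$ with independent standard normal errors, while the other $y_i$ are arbitrary fixed numbers. This corresponds to giving each observation outside $S$ an impulse indicator. Random values outside $S$ are covered by conditioning, provided that they are independent of the errors in $S$.

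**Definition.** Write $T_S=(\hat y_S,\mathrm{RSS}_S)$. A deletion rule is *exact* if, for every $S$ and every member of $\mathcal M_S$, the event $\{\hat S=S\}$ is independent of $T_S$.

If $X_S$ has rank $k<|S|$, this says that, conditionally on $\hat S=S$,
$$\hat\beta_S\sim N_k\big[\beta,\sigma^2(X_S'X_S)^{-1}\big],\qquad \mathrm{RSS}_S/\sigma^2\sim\chi^2_{|S|-k}, \tag{2}$$
independently. So $\hat\beta_S$ and $\hat\sigma_S^2$ are unbiased, and t and F tests have their nominal size. On uncontaminated normal data every $\mathcal M_S$ applies, so the tests are also exact unconditionally.

A rule that ignores the data is exact. The difficulty is to combine exactness with finding the outliers.

### 2.1 Earlier approaches

Johansen and Nielsen (2009, 2013) and Doornik (2011) derive the asymptotic distribution of OLS after deletion at a fixed cut-off, when there is no contamination. Both the residual variance and the standard errors need correction factors. Berenguer-Rico and Wilms (2021) show that diagnostic tests are affected as well.

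The uncorrected output can be asymptotically valid in two situations. One is on uncontaminated normal data with an adaptive cut-off (Gervini and Yohai, 2002). The other is when the outliers are separated from the good observations and their number is known (Berenguer-Rico, Johansen and Nielsen, 2023). These are unconditional limit results.

The closest earlier work is Chen and Bien (2020). They condition on the selected set, following Fithian, Sun and Taylor (2014), as we do. They treat rules based on Cook's distance, DFFITS and Huber's estimator, and replace the textbook distributions by truncated ones. Those rules do not have a high breakdown point against leverage points. Chen and Bien also observe that sample splitting (Cox, 1975) has no obvious counterpart here, because the part kept for inference has to be cleaned too.

Randomized selection is studied by Tian and Taylor (2018). Rasines and Young (2023) and Leiner, Duan, Wasserman and Ramdas (2025) add noise to $y$ for selection and subtract it for inference. That is exact when $\sigma$ is known, but the reported regression is not OLS on the observed data.

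We know of no earlier high-breakdown rule that is exact in the sense above, nor of a lower bound on the number of observations that such a rule must delete.

## 3 Least trimmed squares with controls

If a rule deletes a distant group of observations and nothing else, the selection reveals that the retained data lie far from that group. To avoid this, the deleted set should contain its own justification. We therefore delete some ordinary observations, called *controls*, together with the outliers. With enough controls, it becomes possible to select $S$ with essentially the same probability wherever $y_S$ is located.

The tuning constants are integers $p,q>k$, positive numbers $a,L_1,L_2$, a ratio $K\ge1$ and a small probability $\eta>0$. We call the procedure CLTS.

**E1. Screen the regressors.** Let $\mu(v)$ be the $\lceil n/2\rceil$-th smallest of $|x_1'v|,\dots,|x_n'v|$. Remove each row that has $|x_i'v|>L_1\mu(v)$ for some $v$. Then, as long as there is a $v\ne0$ for which at least $q/4$ remaining rows have $|x_i'v|\le\mu(v)/L_2$, remove those rows. What remains is the working sample $W$. This step does not use $y$.

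**E2. Fit a pilot.** Draw $P\subset W$ of size $p$ uniformly at random. If $|W|\le p$ or $X_P$ has rank below $k$, return $W$. Otherwise apply least trimmed squares (LTS) to $P$: with $H=\lceil p/2\rceil$, let $\tilde\beta$ minimize the mean of the $H$ smallest squared residuals in $P$, and let $\tilde\sigma^2$ be the minimum.¹ Call $i\in W$

- *central* if $|r_i(\tilde\beta)|\le a\tilde\sigma$;
- *outlying* if $|r_i(\tilde\beta)|>Ka\tilde\sigma$.

Some observations may be neither. A set is *split* if it contains an outlying observation and at least $q$ central ones.

Write $M=W\setminus P$ and $n_1=|M|$. For $0\le j\le n_1/2$, the number of controls $c(j)$ is the smallest integer $c$ with $1\le c\le n_1-j-q$ and
$$\binom{n_1}{j}\binom{c+q}{q}\le\frac{\eta}{n}\binom{n_1}{c}. \tag{3}$$
Set $c(j)=\infty$ if there is none, or if $j>n_1/2$. The function $c(j)$ is nondecreasing.

Go to E3 with probability $1/(1+\eta)$, and to E4 otherwise.

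**E3. Main draw.** Put the outlying observations of $M$ in a set $D$. Add further observations of $M$, one at a time in uniformly random order. Stop as soon as $D$ has $c(j)$ central members, where $j$ is its current number of non-central members, and go to E5. If this never happens, return $W$.

For any $D\subseteq M$, let $\lambda(D)$ be the probability that E3 would stop at $D$ if $M\setminus D$ had no outlying member. If $D$ has $o$ outlying members, then
$$\lambda(D)=f(D)\Big/\binom{n_1-o}{|D|-o}. \tag{4}$$
Here $f(D)$ is the fraction of the orderings of the other members of $D$ for which the stopping condition is first met at the last member. Thus $\lambda(D)$ depends on the responses in $P\cup D$ only.

**E4. Mirror draw.** Draw $j$ uniformly from $\{0,\dots,n-1\}$. Let $\nu_j$ be the number of subsets of $M$ with $j$ non-central and $c(j)$ central members, and draw $D$ uniformly among them. If $M\setminus D$ has an outlying member and fewer than $q$ central members, go to E5 with probability $n\nu_j\lambda(D)/\eta$. In all other cases, including $\nu_j=0$, return $W$.

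**E5. Accept.** If $P\cup D$ has no outlying member, return $W$. Otherwise return $S=M\setminus D$ with probability $g_S/h$, defined next, and return $W$ with the remaining probability.

Call $y_S$ *regular* if no pilot estimate could split it. That is, for all $v$ and all $s\ge0$,
$$\#\{i\in S:|r_i(v)|\le s\}\ge q\quad\Longrightarrow\quad\max_{i\in S}|r_i(v)|\le Ks. \tag{5}$$
Regularity is unchanged by rescaling $y_S$ or adding $X_Sb$ to it. So its probability $g_S$ under $\mathcal M_S$ is free of unknown parameters. The number $h$ is the probability that $S$ is not split by the actual pilot estimate when $y_S$ is replaced by
$$\hat y_S+\mathrm{RSS}_S^{1/2}\,\omega, \tag{6}$$
where $\omega$ is uniform on the unit sphere of the residual space of $X_S$. We read $0/0$ as $0$. The Appendix verifies that the probabilities in E4 and E5 do not exceed one.

¹ Ties are resolved by a regression and scale equivariant convention. For example, apply any measurable convention to the normalized OLS residuals of $P$ and transform back. If these residuals vanish, use the OLS fit.

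### 3.1 The distribution of the retained sample

**Theorem 1.** *For all $n$, all regressors and all tuning constants:*

*(a) CLTS is exact.*

*(b) Let $S\ne W$, let $y_S$ have any distribution $Q$ that gives regularity positive probability, and let the other responses be fixed. If $\Pr(\hat S=S)>0$, then for every measurable set $\mathcal A$,*
$$\Pr(y_S\in\mathcal A\mid\hat S=S)\le\frac{Q(\mathcal A)}{g_S\,Q(y_S\text{ is regular})}.$$

The main draw can select $S$ when it agrees with the pilot, and the mirror draw when it clearly disagrees. Both do so with the same probability. The only configurations left out are the split ones. For large $K$ a regression sample is rarely split, wherever it is located, and E5 removes the effect of this exception on $T_S$.

### 3.2 Estimation with contaminated data

Robustness requires conditions on the uncontaminated data. Write $\|v\|^2=n^{-1}\sum_i(x_i'v)^2$, computed from the uncontaminated regressors.

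**Assumption 1.** There are $L\ge1$ and $\kappa\in(0,1]$ such that, for every $v\ne0$, the uncontaminated regressors satisfy $\max_i|x_i'v|\le L\|v\|$, and fewer than $q/8$ of them satisfy $|x_i'v|\le\kappa\|v\|$.

**Assumption 2.** The $u_i$ are independent, have densities bounded by one, and satisfy $E\exp(u_i^2/4)\le2$.

Assumption 2 holds for standard normal errors. It requires neither symmetry nor identical distributions.

**Theorem 2.** *For each $\varepsilon\in(0,1/2)$ there is a constant $C$ with the following property. Suppose that*
$$0<\eta<\tfrac14,\qquad\max\{8k,\log(3/\eta)\}\le q\le n,\qquad\Delta:=q\log(en/q)\le n/C,$$
*and that (1) holds with Assumptions 1 and 2. Let $m\le\varepsilon n$ of the pairs $(x_i,y_i)$ be replaced by arbitrary values, which may depend on the whole sample. Tune CLTS as in (10) of the Appendix, which uses only $n,k,q,\eta,\varepsilon,\kappa,L$. Put*
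$$\Gamma=C\Big(\frac{n}{\kappa q}\Big)^5\Big\{L+\sqrt{\log(n/\eta)}\Big\}.$$
*Then, with probability at least $1-4\eta$ over the errors and the randomization:*

*(i) $|\hat S|\ge n-2m-C\Delta$;*

*(ii) $|r_i(\beta)|\le\Gamma\sigma$ for every $i\in\hat S$, and $\|\hat\beta_{\hat S}-\beta\|\le\Gamma\sigma$;*

*(iii) $\hat S=W$ if $|r_i(\beta)|\le\sigma\max_l|u_l|$ for all $i\in W$, and $\hat S=\mathcal N$ if $m=0$.*

By (iii), CLTS coincides with full-sample OLS on uncontaminated data, with high probability.

The choice of $q$ trades the remainder $\Delta$ against the detection threshold $\Gamma$:

- For any regressors in general position, Assumption 1 holds whenever $8k\le q\le n$, with $L=\sqrt n$ and some $\kappa>0$. For fixed $\eta$, the smallest permitted $q$ gives at most $2m+O(k\log n)$ deletions. The threshold is then finite but large.
- For fixed $k$ and independent normal regressors, $q$ can be a small multiple of $n$, with $\kappa$ constant and $L=O(\sqrt{\log n})$. With $\eta=1/n$ this gives $\Gamma=O(\sqrt{\log n})$, the order of the largest normal error.

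Theorems 1 and 2 together cover diagnostics and specification tests.

**Corollary 1.** *Take the constants and tuning of Theorem 2. Let the observed regressors be fixed, and differ in at most $\varepsilon n$ rows from regressors that satisfy Assumption 1. Suppose that the observations in $S$ follow (1) with Assumption 2, that the other responses are fixed, and that $\Pr(\hat S=S)>0$. Then, for every measurable $\mathcal A$,*
$$\Pr(y_S\in\mathcal A\mid\hat S=S)\le\frac{\Pr(y_S\in\mathcal A)}{1-4\eta}.$$

So any test that has size $\alpha$ when $S$ is fixed in advance has conditional size at most $\alpha/(1-4\eta)$. Related bounds on probability ratios underlie the max-information of Dwork et al. (2015).

### 3.3 Computation

With the tuning of Theorem 2, LTS is run on only $O\{k\log n+\log(1/\eta)\}$ observations. Step E1 is a combinatorial search in general, but it removes nothing when the observed regressors satisfy Assumption 1. Steps E3 and E4 need only random sampling and binomial coefficients, because the factor $f(D)$ can be replaced by a trial with one random ordering.

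The ratio $g_S/h$ involves two integrals over a sphere. If it is replaced by one, exactness is no longer guaranteed, but the proofs of Theorem 2 and Corollary 1 still apply.

## 4 The price of exact inference

Consider the $y$-contamination experiment of Doornik (2011, §4.2), with any fixed regressors that include an intercept. A set $O$ of size $m$ is drawn uniformly at random, where $1\le m\le\varepsilon n$ and $\varepsilon<1/2$. With independent standard normal errors and $\gamma>0$,
$$y_i=x_i'\beta+\sigma\big(u_i+\gamma\,I[i\in O]\big). \tag{7}$$
For an integer $t\ge0$, define
$$\mathcal E_t=\{\hat S\cap O=\emptyset,\ |\hat S|\ge n-2m+t\},\qquad\tau=\frac{m}{n-m+1}\le\frac{\varepsilon}{1-\varepsilon}<1.$$
So $\mathcal E_t$ is the event that all outliers are removed at the cost of at most $m-t$ good observations.

The lower bound uses only the simplest item of OLS output. This is the fitted value $\bar y_S$ at the centroid $\bar x_S$ of the retained regressors.

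**Theorem 3.** *Consider any deletion rule in experiment (7).*

*(a) Suppose that $\bar y_S$ is unbiased for $\bar x_S'\beta$ conditionally on $\hat S=S$, throughout $\mathcal M_S$, for every $S$ with $|S|\ge n-2m$. This holds for every exact rule. Then*
$$\Pr(\mathcal E_t)\le\frac{\tau^t}{1-\tau}.$$

*(b) Let $k\le(1-2\varepsilon)n/2$. Suppose only that there are $z_0>0$ and $c_0\in(0,1]$ such that, throughout the same models,*
$$\Pr\Big(|\bar y_S-\bar x_S'\beta|\le z_0\,\hat\sigma_S/\sqrt{|S|}\ \Big|\ \hat S=S\Big)\ge c_0 \tag{8}$$
*whenever $\Pr(\hat S=S)>0$. Then, with $\Lambda=z_0\sqrt{32/(1-2\varepsilon)}+\tfrac12+\log(2/c_0)$,*
$$\Pr(\mathcal E_t)\le(2/e)^n+\exp\big(\Lambda\lceil\gamma\sqrt n\,\rceil\big)\frac{\tau^t}{1-\tau}.$$

No equivariance is assumed, and the rule may know $m$ and $\gamma$. The upper and lower bounds meet as follows.

**Corollary 2.** *In (7), fix $k$ and $\varepsilon\in(0,1/2)$, and let $m=\lfloor\varepsilon n\rfloor$ and $\gamma/\sqrt{\log n}\to\infty$. Suppose that, for each $\delta\in(0,1)$, Assumption 1 holds for large $n$ with $q=\lceil\delta n\rceil$, a constant $\kappa(\delta)$ and $L=O(\sqrt{\log n})$.*

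*(a) CLTS can be tuned so that it removes all outliers with probability tending to one, and $|\hat S|/n\to1-2\varepsilon$ in probability.*

*(b) For every exact rule and every $\delta>0$, the probability of removing all outliers while keeping at least $(1-2\varepsilon+\delta)n$ observations tends to zero. If $\gamma=o(\sqrt n)$, the same holds for every rule that satisfies (8) with fixed $z_0$ and $c_0$.*

The condition on the regressors holds almost surely for an intercept and independent standard normal regressors, as in Doornik's design. With his 30% contamination, an exact rule can keep 40% of the sample, although 70% of it is good.

For $\sqrt{\log n}\ll\gamma\ll\sqrt n$, relaxing exactness gains nothing to first order. Asking that a nominal 95% interval have conditional coverage of at least 1% costs as many observations as asking for the whole of (2).

## 5 Conclusions

In normal regression with fixed regressors, hard rejection can be arranged so that the final OLS regression may be read as it stands, provided that the retained observations follow the model. Under the conditions of Theorem 2, this is compatible with resistance to any fixed contamination fraction below one half. When a fixed fraction of the responses is shifted by a large amount, the cost is two observations per outlier, and no exact rule pays less. The count recalls the pairing of unequal votes in the majority algorithm of Boyer and Moore (1991), although here it is forced by the requirement of valid inference.

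There are several limitations. CLTS is randomized, and its robustness holds with probability at least $1-4\eta$ rather than surely. Outliers below the threshold may be retained, in which case the estimate is bounded but (2) is not claimed. The constants have not been optimized, and lagged dependent variables are not covered.

Finally, the lower bound concerns conditional validity, which must hold even at parameter values that make the selected set improbable. It does not apply if approximate unconditional coverage against well-separated outliers is all that is wanted.

## A Appendix

### A.1 Proof of Theorem 1

*The probability in E4.* Let $D$ have $j$ non-central and $c=c(j)$ central members, and let $S=M\setminus D$ have fewer than $q$ central members. Then $M$ has fewer than $c+q$ central members and at most $n_1-c$ non-central members. Hence
$$\nu_j\le\binom{n_1-c}{j}\binom{c+q}{q}.$$
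Outlying observations are non-central, so $o\le j$ in (4), and
$$\lambda(D)\le\binom{n_1-o}{|S|}^{-1}\le\binom{n_1-j}{|S|}^{-1}=\binom{n_1-j}{c}^{-1}.$$
Now use $\binom{n_1}{j}\binom{n_1-j}{c}=\binom{n_1}{c}\binom{n_1-c}{j}$ and (3):
$$\nu_j\lambda(D)\le\binom{n_1}{j}\binom{c+q}{q}\Big/\binom{n_1}{c}\le\frac\eta n.$$

*The probability in E5.* When E5 is reached, $|S|\ge q>k$ and $S$ is not split. Under $\mathcal M_S$ the normalized residual vector is uniform on its sphere and independent of $T_S$. So (6) has the conditional distribution of $y_S$ given $T_S$.

If $\mathrm{RSS}_S>0$, then (6) is regular exactly when $\omega$ is, which has probability $g_S$. A regular sample is not split, so $h\ge g_S$. If $\mathrm{RSS}_S=0$, then (6) equals $y_S$ and $h=1$.

*The selection probabilities.* Fix a pilot $P$ of full rank and $D\subseteq M$, and let $S=M\setminus D$. If $\lambda(D)>0$, then $D$ has $j$ non-central and $c(j)$ central members for some $j$. There are three cases.

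- If $S$ has no outlying member, only E3 can produce $D$. It does so with probability $\lambda(D)/(1+\eta)$.
- If $S$ has an outlying member and fewer than $q$ central members, only E4 can pass $D$ on. It does so with probability
$$\frac{\eta}{1+\eta}\cdot\frac1{n\nu_j}\cdot\frac{n\nu_j\lambda(D)}{\eta}=\frac{\lambda(D)}{1+\eta}.$$
- If $S$ is split, neither step passes $D$ on.

Summing over the possible pilots gives, for $S\subsetneq W$,
$$w_S(y)=\sum_{P\subseteq W\setminus S}\pi_{P,S}\;I[S\text{ is not split by }P]\;\frac{g_S}{h_P}. \tag{9}$$
Here, with $D=W\setminus(P\cup S)$,
$$\pi_{P,S}=\binom{|W|}{p}^{-1}\frac{\lambda(D)}{1+\eta}\,I[P\cup D\text{ has an outlying member}].$$
The factor $\pi_{P,S}$ does not depend on $y_S$, and $h_P$ depends on $y_S$ only through $T_S$.

*Part (a).* Under $\mathcal M_S$, the conditional expectation of the indicator in (9) given $T_S$ is $h_P$. Therefore
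$$E[w_S(y)\mid T_S]=g_S\sum_P\pi_{P,S}.$$
This does not depend on $T_S$, which is the required independence for $S\subsetneq W$.

The function $w_W$ depends only on $y_W$. It is invariant under $y\mapsto sy+Xb$ for $s>0$, because the classification in E2 and the number $h$ are. So it is almost surely a function of the normalized residual vector of $W$, or constant if the residual space is trivial. It is therefore independent of $T_W$. Sets not contained in $W$ are never selected.

*Part (b).* Write $\pi=\sum_P\pi_{P,S}$. By (9) and $g_S\le h_P\le1$,
$$\pi g_S\,I[y_S\text{ is regular}]\le w_S(y)\le\pi.$$
Apply the upper bound to the numerator of the conditional probability, and the lower bound to its denominator. ∎

### A.2 Tuning and regular samples

From here on, $C$ denotes constants that depend only on $\varepsilon$ and may change from line to line. Put
$$\zeta=\tfrac12-\varepsilon,\qquad\rho=\frac{(q/n)^2}{1000},\qquad z=2\sqrt{\log(6n/\eta)}.$$
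With sufficiently large $C_1$ and $C_2$, depending only on $\varepsilon$, the tuning is
$$
\begin{gathered}
L_1=\frac L\kappa,\qquad L_2=\frac1{\kappa\sqrt\zeta},\qquad K=L_1L_2\Big(1+\frac{4\sqrt{n/q}}{\rho}\Big)+\frac z\rho,\\
p=\big\lceil C_1\{k\log(en/k)+\log(1/\eta)\}\big\rceil,\qquad a=\frac{C_2\sqrt{n/q}}{\kappa\rho}.
\end{gathered}\tag{10}
$$
In the next two lemmas, $q$ and $\eta$ are as in Theorem 2.

**Lemma 1.** *Take at most $n$ fixed regressor vectors, and errors that satisfy Assumption 2. With probability at least $1-\eta$,*
$$\sum_iu_i^2\le8n,\qquad\max_i|u_i|\le z,\qquad\#\{i:|u_i-x_i'v|\le\rho\}<q\ \text{ for all }v. \tag{11}$$

*Proof.* By Markov's inequality, the first statement fails with probability at most $2^ne^{-2n}\le e^{-q}\le\eta/3$. The second fails with probability at most $2ne^{-z^2/4}=\eta/3$.

For the third, fix a set $J$ of size $q$. The vectors $X_Jv$ that satisfy $|u_i-x_i'v|\le\rho$ for all $i\in J$ form a bounded polytope in the column space of $X_J$. If it is not empty, it has a vertex. At a vertex, $x_l'v=u_l\pm\rho$ for $l$ in some $J_0\subseteq J$ whose regressors are a basis of the row space of $X_J$.

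There are at most $3^q$ choices of $J_0$ and the signs. For each choice, $X_Jv$ is determined by $u_{J_0}$. There are at least $q-k\ge q/2$ other errors in $J$, and each must then fall in a given interval of length $2\rho$. So the failure probability is at most
$$\binom nq3^q(2\rho)^{q/2}\le\Big(\frac{3e}{\sqrt{500}}\Big)^q\le e^{-q}\le\eta/3.\qquad∎$$

**Lemma 2.** *Take any fixed regressors and any $S\subseteq W$. If $y_S$ follows (1) with Assumption 2, it is regular with probability at least $1-\eta$. In particular $g_S\ge1-\eta$.*

*Proof.* By invariance take $\beta=0$ and $\sigma=1$, and suppose that (11) holds on $S$. Let at least $q$ observations in $S$ satisfy $|u_i-x_i'v|\le s$. Then $s>\rho$.

At most $q/2$ errors exceed $4\sqrt{n/q}$ in absolute value. So at least $q/2$ rows have $|x_i'v|\le s+4\sqrt{n/q}$. For $v\neq 0$, the second part of E1 leaves fewer than $q/4$ rows with $|x_i'v|\le\mu(v)/L_2$. Hence $\mu(v)\le L_2(s+4\sqrt{n/q})$, which also holds for $v=0$. The first part of E1 now gives
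$$\max_{i\in S}|u_i-x_i'v|\le z+L_1L_2\big(s+4\sqrt{n/q}\big)\le Ks.\qquad∎$$

### A.3 Proofs of Theorem 2 and Corollary 1

The function $x\log(en/x)$ increases on $[1,n]$. So $q$, $\log(n/\eta)$ and $p$ are all at most $C\Delta$. By hypothesis, we may take $\Delta/n$ as small as needed in terms of $\varepsilon$.

Call the unreplaced observations *good*. Fix a data set whose uncontaminated version satisfies (11). This excludes probability at most $\eta$.

*Step 1: screening.* Let $v\neq0$. Fewer than $m+q/8\le n/2$ observed rows have $|x_i'v|\le\kappa\|v\|$. By Markov's inequality, at least $n-m-\zeta n\ge n/2$ of them have $|x_i'v|\le\|v\|/\sqrt\zeta$. Hence
$$\kappa\|v\|\le\mu(v)\le\|v\|/\sqrt\zeta. \tag{12}$$
It follows that the first part of E1 removes no good row. Each batch removed in the second part has at least $q/4$ rows, all with $|x_i'v|\le\kappa\|v\|$. Fewer than $q/8$ of these are good.

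So, if E1 removes $d$ replaced rows, it removes at most $d$ good ones. The working sample has $m'=m-d$ replaced rows, and
$$|W|\ge n-2d\ge2\zeta n,\qquad\frac{m'}{|W|}\le\frac{m-d}{n-2d}\le\varepsilon.$$

*Step 2: the pilot is representative.* Let $B=8/\zeta$, and let $G$ be the set of good $i\in W$ with $|u_i|\le B$. By (11), at most $\zeta^2n/8\le\zeta|W|/16$ errors exceed $B$ in absolute value. Hence $|G|\ge(\tfrac12+\tfrac{15}{16}\zeta)|W|$.

Consider the sets
$$\{i\in G:|bu_i-x_i'v|\le s\},\qquad(b,v,s)\in\mathbb R^{k+2}, \tag{13}$$
which include $G$. Each is determined by which of at most $2n$ homogeneous linear inequalities in $k+2$ variables hold. By the lemma of Sauer (1972), there are at most $\{2en/(k+2)\}^{k+2}$ such sets.

For a fixed set, its proportions in $P$ and in $W$ differ by more than $\zeta/8$ with probability at most $2\exp(-p\zeta^2/32)$. This is the inequality of Hoeffding (1963) for sampling without replacement. For $C_1$ large, all the differences are therefore at most $\zeta/8$, except with probability $\eta$. Assume that this is so. Then
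$$|G\cap P|\ge\big(\tfrac12+\tfrac34\zeta\big)p. \tag{14}$$

For $v\ne0$, fewer than $q/8$ members of $G$ have $x_i'v=0$. These form a set of type (13), so they make up less than half of $P$. With (14), this shows that $X_P$ has full rank.

*Step 3: the pilot estimate.* By (14), at least $H$ pilot observations have $|r_i(\beta)|\le B\sigma$. So $\tilde\sigma\le B\sigma$.

Of the $H$ observations fitted by LTS, at most $\zeta p/4$ have $|r_i(\tilde\beta)|>2\tilde\sigma/\sqrt\zeta$, by Markov's inequality. With (14), at least $\zeta p/2$ members of $G\cap P$ satisfy
$$|r_i(\tilde\beta)|\le2\tilde\sigma/\sqrt\zeta. \tag{15}$$
This condition defines a set of type (13). Hence at least $\tfrac38\zeta|W|\ge q$ members of $G$ satisfy (15).

The last part of (11) then gives $2\tilde\sigma/\sqrt\zeta>\rho\sigma$. The same observations have $|x_i'(\tilde\beta-\beta)|\le C\sigma$, so Assumption 1 bounds $\|\tilde\beta-\beta\|$. Using E1 and (12) for the last inequality, we obtain
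$$\tfrac12\sqrt\zeta\,\rho\sigma\le\tilde\sigma\le B\sigma,\qquad\|\tilde\beta-\beta\|\le\frac{C\sigma}{\kappa},\qquad\max_{i\in W}|x_i'(\tilde\beta-\beta)|\le\frac{CL\sigma}{\kappa^2}. \tag{16}$$

By (11) and (16), the sum of $r_i(\tilde\beta)^2$ over the good observations is at most $Cn\sigma^2/\kappa^2$, where $C$ does not depend on $C_2$. Also
$$a\tilde\sigma\ge\tfrac12C_2\sqrt{\zeta n/q}\;\sigma/\kappa. \tag{17}$$
For $C_2$ large, at most $q$ good observations are therefore non-central. So $M$ has at most $m'+q$ non-central members.

*Step 4: the number of controls.* Put $\varepsilon'=\tfrac12-\tfrac12\zeta$ and $\xi=(1-\varepsilon')/\varepsilon'>1$, and let
$$t_0=\Big\lceil\frac{\Delta+\log(n/\eta)}{\log\xi}\Big\rceil\le C\Delta.$$
Take $j\le m'+q$. Since $n_1=|W|-p$ and $\Delta/n$ is small, Step 1 gives $j+t_0\le\varepsilon'n_1$ and $2j+t_0+q\le n_1$. Therefore
$$\binom{n_1}{j+t_0}\Big/\binom{n_1}{j}=\prod_{i=j+1}^{j+t_0}\frac{n_1-i+1}{i}\ge\xi^{t_0}\ge\frac n\eta\,e^{\Delta},$$
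while $\binom{j+t_0+q}{q}\le\binom nq\le e^\Delta$. So (3) holds at $c=j+t_0$, and $c(j)\le j+t_0$.

The set $M$ has at least $n_1-m'-q\ge m'+q+t_0$ central members. The central count in E3 starts at zero and rises in unit steps, and $c(j)$ is nondecreasing. So the main draw stops, with $|D|\le2(m'+q)+t_0$.

*Step 5: conclusion.* The mirror draw is taken with probability at most $\eta$. By Lemma 2, the random acceptance in E5 fails with probability at most $\eta$. Excluding these two events brings the total excluded probability to at most $4\eta$. Outside them, either $W$ has no outlying member and $\hat S=W$, or $\hat S=M\setminus D$ comes from the main draw.

The number of deleted observations is at most
$$2d+p+2(m'+q)+t_0\le2m+C\Delta,$$
which is (i).

In both cases $\hat S$ has no outlying member. By (10) and (16), every $i\in\hat S$ satisfies
$$|r_i(\beta)|\le KaB\sigma+\frac{CL\sigma}{\kappa^2}\le\Gamma_0\sigma,\qquad\Gamma_0=C\Big(\frac nq\Big)^5\frac{L+z}{\kappa^3}.$$
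Let $v=\hat\beta_{\hat S}-\beta$, and suppose that $v\ne0$. OLS is an orthogonal projection, so $\sum_{i\in\hat S}(x_i'v)^2\le|\hat S|\Gamma_0^2\sigma^2$. Since $|\hat S|\ge q$, E1 and (12) show that at least three quarters of the retained rows have $|x_i'v|>\kappa^2\sqrt\zeta\,\|v\|$. Hence $\|v\|\le C\Gamma_0\sigma/\kappa^2$, which proves (ii).

Under the condition in (iii), (11) and (16) give $|r_i(\tilde\beta)|\le(z+CL/\kappa^2)\sigma$ on $W$. We have $K\ge z+L/\kappa^2$. So by (17), for $C_2$ large, no observation is outlying, and $\hat S=W$. If $m=0$, the condition holds, and $W=\mathcal N$ by Step 1. ∎

*Proof of Corollary 1.* For $S\ne W$, use Theorem 1(b), Lemma 2 and $(1-\eta)^2\ge1-4\eta$.

For $S=W$, note that CLTS ignores the responses outside $W$. We may therefore generate them from (1), with independent normal errors. Attach the same $n$ errors to the regressors that satisfy Assumption 1. This gives an uncontaminated sample that differs from ours in at most $\varepsilon n$ rows. Theorem 2(iii) then gives $\Pr(\hat S=W)\ge1-4\eta$, and the bound follows. ∎

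### A.4 Proofs of Theorem 3 and Corollary 2

Take $\sigma=1$. The event $\mathcal E_t$ is empty for $t>m$, so let $t\le m$.

For disjoint sets $O$ and $R$ with $|O|=m$ and $|R|\le m-t$, put $S=\mathcal N\setminus(O\cup R)$. Let $F_{O,R}(\theta)$ be the probability that $\hat S=S$ when the responses are independent normals with unit variance and means
$$x_i'\beta+\gamma\ \text{ on }O,\qquad x_i'\beta\ \text{ on }R,\qquad x_i'\beta+\theta\ \text{ on }S.$$
The regression has an intercept, so this distribution is a mixture of members of $\mathcal M_S$ for every $\theta$. By (7),
$$\Pr(\mathcal E_t)=\binom nm^{-1}\sum_{|R|\le m-t}\ \sum_OF_{O,R}(0). \tag{18}$$

At $\theta=\gamma$, every observation outside $R$ is shifted by $\gamma$. The distribution of the data then does not depend on $O$. For fixed $R$, different sets $O$ give different sets $S$, so $\sum_OF_{O,R}(\gamma)\le1$. Since $\binom n{l-1}\big/\binom nl\le\tau$ for $l\le m$,
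$$\binom nm^{-1}\sum_{|R|\le m-t}\ \sum_OF_{O,R}(\gamma)\le\sum_{l=0}^{m-t}\binom nl\Big/\binom nm\le\frac{\tau^t}{1-\tau}. \tag{19}$$
It remains to compare $F(0)$ with $F(\gamma)$, where $F=F_{O,R}$.

*Part (a).* Differentiating the normal density gives
$$F'(\theta)=E_\theta\Big[w_S(y)\sum_{i\in S}u_i\Big].$$
This is zero by conditional unbiasedness. So $F(0)=F(\gamma)$, and (18) and (19) give the result.

*Part (b).* Let $\ell=\lceil\gamma\sqrt n\,\rceil$. If $\Lambda\ell>n$, the stated bound exceeds one, because $\tau^t\ge(m/n)^m\ge e^{-n}$. So assume that $\Lambda\ell\le n$, which implies $e^{-n}\le c_0/2$.

Suppose that $F(\theta)\ge e^{-2n}$. We have
$$\Pr\nolimits_\theta(\mathrm{RSS}_S>16n)\le2^{n/2}e^{-4n}\le e^{-3n}\le\tfrac12c_0F(\theta).$$
Consider the event that $\hat S=S$, the interval in (8) covers, and $\mathrm{RSS}_S\le16n$. By (8) it has probability at least $c_0F(\theta)/2$. Since $|S|-k\ge(1-2\varepsilon)n/2$, on this event
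$$\Big|\sum_{i\in S}u_i\Big|\le z_0\hat\sigma_S\sqrt{|S|}\le z_0\sqrt{\frac{32n}{1-2\varepsilon}}.$$

For $0\le b\le n^{-1/2}$, the likelihood ratio of $\theta+b$ to $\theta$ is $\exp(b\sum_{i\in S}u_i-|S|b^2/2)$. On the event it is at least $\exp\{-z_0\sqrt{32/(1-2\varepsilon)}-\tfrac12\}$. Hence
$$F(\theta+b)\ge e^{-\Lambda}F(\theta).$$

If $F(0)\ge e^{-n}$, this step can be applied $\ell$ times with $b=\gamma/\ell$, because $F$ stays at or above $e^{-n-\Lambda\ell}\ge e^{-2n}$. In all cases, therefore,
$$F(0)\le e^{-n}+e^{\Lambda\ell}F(\gamma).$$
Insert this in (18). For each $O$ there are at most $2^n$ sets $R$, so the first term contributes at most $(2/e)^n$. The second term is bounded by (19). ∎

*Proof of Corollary 2.* Part (b) is Theorem 3 with $t$ proportional to $n$.

For (a), take $\eta=1/n$ and $q=\lceil\delta n\rceil$. For each small fixed $\delta$, Theorem 2 applies with $\Gamma=O(\sqrt{\log n})=o(\gamma)$ and $\Delta/n\to\delta\log(e/\delta)$. Let $\delta$ tend to zero slowly enough that the theorem still applies and $\Gamma=o(\gamma)$. Then $\Delta=o(n)$.

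With probability tending to one, every outlier has $|r_i(\beta)|\ge\sigma(\gamma-\max_l|u_l|)>\Gamma\sigma$. By Theorem 2, all outliers are then removed and $|\hat S|\ge n-2m-o(n)$. CLTS is exact, so part (b) gives the matching upper bound on $|\hat S|$. ∎
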